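# The Computational Sample Complexity of Weakly Learning Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio showed, assuming one-way permutations, that some classes of $k$-decision lists can be learned from $O(1)$ examples but need $\Theta(n^k)$ examples to be learned in polynomial time. The gap disappears if the learner only has to beat random guessing: for his classes, one example gives an inverse-polynomial advantage in polynomial time.

We show that the full gap can be obtained for weak learning. If one-way functions exist, then for each fixed $k$ there is a class of $k$-decision lists of VC dimension 1 for which, for every constant $a$, a polynomial-time learner needs $\Theta(n^k)$ examples to predict with advantage $n^{-a}$. The main step is an unconditional $\Omega(n^k)$ lower bound for weakly learning the class of all $k$-decision lists.

We also show that the constant in these bounds must decay polynomially with $a$. Every class of $k$-decision lists can be predicted in polynomial time with expected advantage $n^{-a}$ from $O(n^k/a^2)$ examples.

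## 1 Introduction

Restricting a learning algorithm to polynomial time can greatly increase the number of examples it needs. A lower bound of this kind says that a small sample does not let an efficient learner find an accurate hypothesis. This paper asks whether, for simple concepts, a small sample can be of no use to an efficient learner at all.

Decatur, Goldreich and Ron [5] began the study of such gaps, using concepts computed by polynomial-size circuits. Servedio [16] showed that decision lists suffice:

**Theorem 1 ([16])** *Let $k\ge1$. If length-preserving one-way permutations exist, then there is a class of $k$-decision lists over $\{0,1\}^n$ for which*

- *a computationally unbounded PAC learner needs $O(1/\epsilon)$ examples,*
- *a polynomial-time PAC learner needs $\Theta(n^k/\epsilon)$ examples.*

For constant $\epsilon$ the number of examples in Theorem 1 cannot be improved, since Rivest's algorithm [15] learns all $k$-decision lists from $O(n^k)$ examples. There is, however, much room to improve the accuracy. The class in Theorem 1 can be predicted in polynomial time with accuracy $1/2+\Omega(n^{-2k})$ from a single example (Observation 3). Blanc, Koch, Strassle and Tan [3] recently obtained gaps for classes of VC dimension 1 from worst-case assumptions. One example gives an inverse-polynomial advantage for their classes too.

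Lower bounds for weak learning do not follow from the VC dimension. Achieving advantage $\gamma$ on a class of dimension $d$ takes $\Omega(\gamma d)$ examples, and nothing better holds in general [2]. Goldman, Kearns and Schapire [6] showed that, with randomized hypotheses, some classes of large dimension can be weakly learned from $O(1)$ examples, while parities require $\Theta(n)$. Decision lists seem far from parities: they are halfspaces, and the first test in a list determines the label whenever it is satisfied. We know of no earlier lower bound of order $n^k$ for weakly learning them.

Our first result is such a bound. For every constant $a$, predicting $k$-decision lists with advantage $n^{-a}$ requires $\Omega(n^k)$ examples, regardless of running time. Our second result transfers this bound, for polynomial-time learners and assuming one-way functions, to a subclass of VC dimension 1. On this subclass an unbounded learner has accuracy $3/4$ after one example. A polynomial-time learner with $o(n^k)$ examples can guarantee only a negligible advantage.

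Our third result shows that $o(n^k)$ cannot be replaced by $\beta n^k$ for any constant $\beta>0$. From that many examples, a polynomial-time algorithm predicts every $k$-decision list with inverse-polynomial expected advantage.

The construction in [16] keeps the order of the main tests public and hides their output bits. We hide the order. Each test has a secret *height*, and the label of an example is the parity of the greatest height among the tests it satisfies. We choose a distribution under which the label is independent of the heights of any $D$ of those tests, where $D$ is a large constant.

This independence is not enough by itself. With $\Omega(n^k)$ examples, there is a constant probability that *every* test satisfied by a new point has already appeared in the sample. We therefore also arrange that the sample looks almost the same around tests of nearby heights. A coupling argument then shows that the learner gains nothing unless $\Omega(D)$ polynomially unlikely events occur together.

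Section 2 gives definitions. Section 3 proves the unconditional lower bound, and Section 4 derives the computational gap. Section 5 gives the algorithm, and Section 6 lists some open problems.

## 2 Preliminaries

Labels lie in $\{-1,1\}$. A *feature* is a $\{0,1\}$-valued function, and $x$ *satisfies* the feature $\phi$ if $\phi(x)=1$. A *decision list* is a sequence $(\phi_1,b_1),(\phi_2,b_2),\ldots$ of features and labels. Its value at $x$ is $b_t$ for the first $t$ such that $x$ satisfies $\phi_t$, and is $-1$ if there is no such $t$. In a *$k$-decision list* each feature is a conjunction of at most $k$ literals over $\{0,1\}^n$. Throughout, $k$ is a constant.

We use the prediction form of weak learning [8]. Let $c$ be a concept and $\mathcal D$ a distribution. A *predictor* is a randomized algorithm which receives $m$ independent labelled examples from $\mathcal D$ and one more independent point $x$, and guesses $c(x)$. Its *advantage* is the probability of a correct guess minus $1/2$. The probability is over the examples, the point $x$ and the predictor's coins.

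The advantage *on a class* $C$ is the infimum of the advantage over all $c\in C$ and all $\mathcal D$. By analogy with [5, 16], we write $\mathcal{WITSC}(C;n,\gamma)$ for the number of examples needed to achieve advantage $\gamma$ on $C$. We write $\mathcal{WCSC}(C;n,\gamma)$ for the number needed by polynomial-time predictors.

For a function $g$ with values in $[-1,1]$, let $\mathrm{corr}(g)=\mathbf E_{x\sim\mathcal D}[c(x)g(x)]$.

**Lemma 2** *Suppose an algorithm uses $m$ examples to output a function $g$ with values in $[-1,1]$. Then there is a predictor which uses $m+1$ examples and has advantage $\frac12\mathbf E[\mathrm{corr}(g)^2]$.*

**Proof:** Let $\langle x',c(x')\rangle$ be the extra example. Output a random sign with mean $c(x')g(x')g(x)$. Given $g$, the product of this sign with $c(x)$ has mean $\mathrm{corr}(g)^2$. ∎

Thus our lower bounds also cover weak PAC learners, even those with randomized hypotheses and very low confidence. A learner which reaches error $1/2-n^{-a}$ with probability $n^{-a}$ yields a predictor with advantage $2n^{-3a}$.

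**Observation 3** *Let $\mathcal F$ be a finite family of functions with values in $[-1,1]$. Suppose each $c\in C$ has coefficients $\alpha_f$ with $\sum_f\alpha_f^2\le A$ and $c(x)\sum_{f\in\mathcal F}\alpha_ff(x)\ge1$ for all $x$. Then one example gives advantage $1/(2A|\mathcal F|)$ on $C$.*

Indeed, Cauchy–Schwarz gives $\sum_f\mathrm{corr}(f)^2\ge1/A$, and we apply Lemma 2 to a random $f\in\mathcal F$.

A concept in Theorem 1 is positive when the prefix of $x$ equals a fixed string and a publicly computable index $i(x)$ lies in a fixed set $I$. There are $O(n^k)$ possible indices. The concept is therefore the sign of
$$2\sum_{i\in I}\mathbf 1[i(x)=i]-2\cdot(\text{number of wrong prefix bits})-1,$$
and Observation 3 gives advantage $\Omega(n^{-2k})$ in polynomial time. The concepts of [3] have the same form.

Observation 3 also applies to $k$-decision lists whose output bits alternate a bounded number of times, since these are thresholds of polynomial weight in their features. So no class of such lists, and in particular no class of $k$-CNF or $k$-DNF formulae, has the gap we are going to prove.

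## 3 An Unconditional Lower Bound

Let $DL_k$ be the class of all $k$-decision lists. This section proves:

**Theorem 4** *For every $k\ge1$ there is a constant $\alpha_k>0$ such that, for every integer $a\ge1$ and all sufficiently large $n$,*
$$\mathcal{WITSC}(DL_k;n,n^{-a})>\alpha_k\,n^k/a^{2k+4}.$$

Fix an integer $D\ge1$ and put $r=8D^2$. We first work over the domain $[N]^r$, with features of the form "$x_i=j$." The $r$ coordinates are called *slots*. Asymptotic notation refers to $N\to\infty$ with $D$ fixed.

### 3.1 Two distributions on sets

The following lemma is a version of Špalek's dual polynomial for OR [17], stated in the language of bounded indistinguishability [4].

**Lemma 5** *For each $\theta\in[3/4,1]$ there are permutation-invariant distributions $U,W$ on the nonempty subsets of $[r]$ with the following properties. First, $W$ gives probability at least $1/4$ to $[r]$. Second, if $f(A)$ depends only on $A\cap I$ for some set $I$ of size at most $D$, then*
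$$f(\emptyset)+\theta\,\mathbf E_{A\sim W}f(A)=(1+\theta)\,\mathbf E_{A\sim U}f(A).$$

**Proof:** Let $z_0=1$ and $z_j=8j^2$ for $1\le j\le D$. Lagrange interpolation gives numbers $\beta_j$ such that $p(0)=\sum_j\beta_jp(z_j)$ for every polynomial $p$ of degree at most $D$. In particular $\sum_j\beta_j=1$. For $j\ge1$,
$$|\beta_j|=\frac1{8j^2-1}\prod_{\substack{1\le i\le D\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac1{8j^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac1{4j^2-1}.$$
These bounds sum to at most $1/2$. Hence $\beta_0>0$, and the negative coefficients have total absolute value $b\le1/2$.

Move the negative terms to the left side, and add $(\theta-b)p(r)$ to both sides. The left side now consists of $p(0)$ and positive terms of total weight $\theta$. The right side has total weight $1+\theta$. Normalizing gives two distributions on $\{1,\dots,r\}$, and the first gives probability at least $1/4$ to $r$.

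Let $W$ and $U$ choose a size from these two distributions and then a uniform set of that size. The average of $f$ over sets of size $z$ is a polynomial in $z$ of degree at most $D$, so the identity follows. ∎

### 3.2 The hard instances

Put
$$B=\lceil N^{1/10}\rceil,\qquad\theta=1-1/B,\qquad J=\lceil\ln^2N\rceil,\qquad H=BJ.$$

A *profile* is a vector $s=(s_1,\dots,s_r)$ of nonnegative integers, called *heights*. Its *label* is $\chi(s)=(-1)^{\max_is_i}$, and its *spread* is $\max_is_i-\min_is_i$. We write $s[A\leftarrow t]$ for the result of setting the coordinates in $A$ to $t$.

Let $\nu_0$ be concentrated on the zero profile. For $t\ge1$, let $\nu_t$ be the law of $s[A\leftarrow t]$ for independent $s\sim\nu_{t-1}$ and $A\sim W$. Define $\nu'_t$ in the same way with $A\sim U$. Under both $\nu_t$ and $\nu_t'$ the maximum height is $t$. Our distribution on profiles is
$$\mu=\frac1{2B}\Big(\nu_0+(1+\theta)\sum_{t\ge1}\theta^{t-1}\nu'_t\Big).$$
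Its total mass is 1 because $1+(1+\theta)B=2B$.

For a bounded function $g$ on profiles, define
$$\Delta_tg(s)=g(s)+\theta\,\mathbf E_{A\sim W}\,g(s[A\leftarrow t])-(1+\theta)\,\mathbf E_{A\sim U}\,g(s[A\leftarrow t]).$$
The sum $\sum_{t\ge1}(-\theta)^{t-1}(\nu_{t-1}+\theta\nu_t)$ telescopes to $\nu_0$. Therefore
$$\mathbf E_{s\sim\mu}[\chi(s)g(s)]=\frac1{2B}\sum_{t\ge1}(-\theta)^{t-1}\,\mathbf E_{s\sim\nu_{t-1}}[\Delta_tg(s)].\tag{1}$$
By (1) and Lemma 5, under $\mu$ the label is uniform and independent of any $D$ coordinates.

Cancellation between consecutive levels is familiar from lower bounds for Beigel's function ODD-MAX-BIT [1, 18]. Here we reuse a constant number of slots at every level, and we let the weights of the levels decay very slowly.

Let $\pi(h)=\Pr_\mu[s_i=h]$, which does not depend on $i$. For each slot $i$ and height $h\ge0$, create a set $V_{i,h}$ of
$$n_h=\big\lceil N\pi(h)/2+N^{4/5}\big\rceil$$
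*items*. All these sets are disjoint. To draw an *ideal example*, draw $s\sim\mu$, choose $x_i\in V_{i,s_i}$ uniformly and independently for each $i$, and attach the label $\chi(s)$. A given item of height $h$ occurs in an ideal example with probability $\rho(h)=\pi(h)/n_h$.

**Claim 6** *For sufficiently large $N$ the following hold, uniformly in $t$, $i$ and $h$.*

1. *Under $\nu_t$ and $\nu_t'$, the spread is at least $j$ with probability at most $(3/4)^{j-1}$.*
2. *Under $\mu$ conditioned on $s_i=h$, the spread is at least $J$ with probability $N^{-\omega(1)}$.*
3. *$\Pr_\mu[\max_is_i>H]=N^{-\omega(1)}$, and $\sum_{h\le H}n_h\le N$.*
4. *$\rho(h)\le2/N$, and $|\rho(h+1)-\rho(h)|=O(N^{-11/10})$.*

The calculations are in Appendix A.

We now give the items secret names. Let $\sigma=(\sigma_1,\dots,\sigma_r)$, where $\sigma_i$ is an injection from $\bigcup_{h\le H}V_{i,h}$ into $[N]$.

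- The decision list $c_\sigma$ has one pair for each item $v\in V_{i,h}$ with $h\le H$. Its feature is "$x_i=\sigma_i(v)$" and its output is $(-1)^h$. The pairs are listed in order of nonincreasing height.
- The distribution $\mathcal D_\sigma$ draws an ideal example conditioned on all heights being at most $H$, and replaces each item by its name.

By construction, $c_\sigma$ gives each such example its attached label.

**Proposition 7** *Let the injections $\sigma_i$ be independent and uniform. Every predictor which uses at most $N/(12r^2)$ examples has average advantage $O(N^{-D/36})$ on $(c_\sigma,\mathcal D_\sigma)$.*

### 3.3 Nearby heights look alike

Let $\lambda=N/(6r^2)$. Let $\mathcal G$ be a multiset of independent ideal examples whose number is Poisson with mean $\lambda$. View $\mathcal G$ as a bipartite graph in which each example is joined to its $r$ items.

The *shape* of an item $v$ is its connected component, rooted at $v$, up to isomorphisms which preserve the slots of items and the labels of examples. Heights are not part of the shape.

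Let $L=\lceil\ln N/(10\ln r)\rceil$. A component or shape is *small* if it is a tree with fewer than $L$ examples. A small component has at most $L$ items in each slot. We identify all shapes that are not small with a single symbol $\bot$.

Given the slot of the root, a small shape is determined by the numbers of children of at most $rL$ items, listed in breadth-first order, and by the labels. Since $r\ge8$, the number of small shapes is at most
$$\binom{rL+L}{L}2^L\le(2e(r+1))^L\le r^{2L}\le r^2N^{1/5}.\tag{2}$$

For fixed $\mathcal G$, let $P_{i,h}$ be the distribution of the shape of a uniform item of $V_{i,h}$. Put $\delta=N^{-1/12}$.

**Lemma 8** *With probability $1-N^{-\omega(1)}$ over $\mathcal G$, the following holds for every slot $i$ and all $h,h'\le H$ with $|h-h'|\le J$: we have $P_{i,h}(\bot)\le\delta$, and $P_{i,h}$ and $P_{i,h'}$ are within total variation distance $\delta$.*

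**Proof:** Let $\kappa_h=\lambda\rho(h)\le1/(3r^2)$. Consider the branching process which starts with one item in slot $i$ and gives each item a Poisson number of child examples, with mean $\kappa_h$. Each child example has an independent uniform label and $r-1$ new items. Let $Q_{i,h}$ be the law of the resulting shape.

The shape is determined after at most $rL$ items have been processed. If it is $\bot$, these items have produced at least $L$ examples. Hence
$$Q_{i,h}(\bot)\le\frac{(\kappa_hrL)^L}{L!}\le(e\kappa_hr)^L\le r^{-L}\le N^{-1/10}.$$
The distance between two Poisson distributions is at most the difference of their means. By Claim 6(4), $Q_{i,h}$ and $Q_{i,h'}$ are therefore within distance $O(LJN^{-1/10})$. It remains to compare $P_{i,h}$ with $Q_{i,h}$.

*The mean of $P_{i,h}$.* Fix $v\in V_{i,h}$. Explore its component breadth first, stopping if $L$ examples are found. When an item $u$ of height $h_u$ is processed, we expose the examples which contain $u$ and no previously processed item. These form a Poisson process independent of what has been exposed so far.

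We can generate them as follows. Draw a Poisson number of *candidates*, with mean $\lambda\rho(h_u)$. Each candidate is an ideal example conditioned to contain $u$. Discard the candidates which contain a previously processed item.

Draw the candidates one at a time. Say that the exploration *fails* if a candidate has spread at least $J$, or contains an already discovered item other than $u$. By Claim 6(2) and the bound $n_h\ge N^{4/5}$, each candidate causes failure with probability at most $rLN^{-4/5}+N^{-\omega(1)}$.

Until failure, no candidate is discarded, the exposed graph is a tree, and all its heights are within $LJ$ of $h$. So every Poisson mean used is within $O(LJN^{-1/10})$ of $\kappa_h$. Moreover, each candidate has a uniform label given the past, because under $\mu$ the label is independent of any one coordinate. Coupling the exploration step by step with the branching process shows that $\mathbf E_{\mathcal G}P_{i,h}$ is within distance $O(L^2JN^{-1/10})$ of $Q_{i,h}$.

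*Concentration.* For a set $E$ of small shapes, let $X$ count the items of $V_{i,h}$ whose shape lies in $E$. Adding an example replaces at most $r$ components by one component, so it changes $X$ by at most $rL$.

Let $M=|\mathcal G|$. With probability $1-N^{-\omega(1)}$ we have $|M-\lambda|\le N^{3/5}$. Condition on such a value of $M$. Then
$$\big|\mathbf E[X\mid M]-\mathbf EX\big|\le rL\big(N^{3/5}+\sqrt\lambda\big)\le N^{2/3}.$$
Replacing one example changes $X$ by at most $2rL$. The bounded differences inequality [12] therefore gives
$$\Pr\Big[\big|X-\mathbf E[X\mid M]\big|>N^{2/3}\;\Big|\;M\Big]\le2\exp\Big(-\frac{2N^{4/3}}{M(2rL)^2}\Big)\le e^{-N^{3/10}}.$$
By (2) there are at most $r(H+1)2^{r^2N^{1/5}}$ choices of $(i,h,E)$, so a union bound applies. Dividing by $n_h\ge N^{4/5}$, we find that every $P_{i,h}$ with $h\le H$ is within distance $2N^{-2/15}$ of its mean.

All the errors above are $o(\delta)$, which proves the lemma. ∎

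### 3.4 Proof of Proposition 7

Fix a predictor which uses $m\le\lambda/2$ examples. For a tuple $x$ of items, one from each slot, define $F(\mathcal G,x)\in[-1,1]$ as the expected output of the following experiment. Choose $m$ members of $\mathcal G$ without replacement and in random order. In each slot, name the items which occur in these examples or in $x$ by a uniform injection into $[N]$. Run the predictor on the result. If $|\mathcal G|<m$, put $F=0$.

The function $F$ does not use heights. It is unchanged if the items within each slot are permuted in both $\mathcal G$ and $x$, with each example keeping its label.

Let $g(s)$ be the mean of $F(\mathcal G,x)$ when the $x_i\in V_{i,s_i}$ are uniform and independent. By Claim 6(3) and the Poisson tail bound, twice the average advantage equals
$$\mathbf E_{\mathcal G}\,\mathbf E_{s\sim\mu}[\chi(s)g(s)]\pm N^{-\omega(1)}.$$

Fix $\mathcal G$ satisfying the conclusion of Lemma 8, and apply (1). We always have $|\Delta_tg|\le4$. So the terms with $t>H$, and the profiles $s\sim\nu_{t-1}$ with spread at least $J$, contribute $N^{-\omega(1)}$. It suffices to prove
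$$|\Delta_tg(s)|=O(N^{-D/36})\qquad\text{whenever }t\le H\text{ and }t-J\le s_i<t\text{ for all }i.\tag{3}$$

Independently for each slot $i$, choose a pair $(v_i,v_i')$ with $v_i$ uniform in $V_{i,s_i}$ and $v_i'$ uniform in $V_{i,t}$. By Lemma 8 we can couple the two items so that they have the same small shape, except with probability $2\delta$. For $A\subseteq[r]$, let $x^A$ use $v_i'$ in the slots $i\in A$ and $v_i$ in the others. Then
$$g(s[A\leftarrow t])=\mathbf E\,F(\mathcal G,x^A).$$

Choose the pairs in the order $i=1,\dots,r$. Call slot $i$ *unlucky* if either

- $v_i$ and $v_i'$ do not have the same small shape, or
- one of them lies in a small component containing an item chosen for an earlier slot.

Call the other slots *lucky*. Whatever the earlier choices were, slot $i$ is unlucky with probability at most $2\delta+4rLN^{-4/5}\le3\delta$. Hence
$$\Pr[\text{more than }D/3\text{ slots are unlucky}]\le2^r(3\delta)^{D/3}=O(N^{-D/36}).\tag{4}$$

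Suppose that at most $D/3$ slots are unlucky. Let $I$ consist of the unlucky slots, together with every slot that has a chosen item in the same component as a chosen item of an unlucky slot. No component contains chosen items of two lucky slots. Each unlucky slot touches at most two components, so $|I|\le D$.

Let $i\notin I$. The rooted components of $v_i$ and $v_i'$ are isomorphic, and they contain no item chosen for another slot. So some automorphism of $\mathcal G$ preserves slots and labels, sends $v_i$ to $v_i'$, and fixes the items chosen for all other slots. If the two components are distinct, it exchanges them. If they coincide, it acts within that component.

It follows that $F(\mathcal G,x^A)$ does not depend on whether $i\in A$. Thus $A\mapsto F(\mathcal G,x^A)$ depends only on $A\cap I$. By Lemma 5, such a choice of pairs contributes exactly zero to $\Delta_tg(s)$. Every other choice contributes at most 4 in absolute value, so (4) gives (3). ∎

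### 3.5 Proof of Theorem 4

Let $D=36(a+1)$, $q=\lfloor n/(2rk)\rfloor$ and $N=q^k$. Identify $[N]$ with $[q]^k$. Encode each slot by $k$ blocks of $q$ variables, with exactly one variable in each block set to 1. This uses at most $n/2$ variables, and the remaining variables are set to 0.

Each feature "$x_i=j$" becomes a conjunction of $k$ variables, so $c_\sigma$ becomes a $k$-decision list. By Proposition 7, a predictor with at most $N/(12r^2)$ examples has average advantage $O(N^{-a-1})=o(n^{-a})$. Since $r\le8\cdot72^2a^2$, for large $n$ we have
$$\frac N{12r^2}\ge\frac{n^k}{12r^2(4rk)^k}\ge\frac{\alpha_kn^k}{a^{2k+4}}$$
for a constant $\alpha_k>0$ which depends only on $k$. ∎

## 4 A Gap for Weak Learning

We now move the lower bound to a class which is statistically trivial.

**Theorem 9** *Let $k\ge1$. If one-way functions exist, then there is a class $C_k$ of $k$-decision lists with the following properties.*

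- *$C_k$ has VC dimension 1. An unbounded learner can PAC learn it from $O(1/\epsilon)$ examples, and $\mathcal{WITSC}(C_k;n,1/4)\le1$.*
- *For every integer $a\ge1$, every polynomial-time predictor which uses at most $\alpha_kn^k/a^{2k+4}$ examples has advantage less than $n^{-a}$ on $C_k$, for all sufficiently large $n$.*

*Consequently $\mathcal{WCSC}(C_k;n,n^{-a})=\Theta(n^k)$ for each fixed $a\ge1$.*

### 4.1 Cryptographic Tools

We use the pseudorandom generators of Håstad, Impagliazzo, Levin and Luby [7] and the commitment scheme of Naor [13].

**Theorem 10 ([7, 13])** *Suppose one-way functions exist, and let $\ell$ be the security parameter.*

1. *For every polynomial $p$ there is a polynomial-time map $G:\{0,1\}^\ell\to\{0,1\}^{p(\ell)}$ whose output on a uniform input is polynomial-time indistinguishable from uniform.*
2. *There is a polynomial-time map $\mathrm{Com}(\xi,v;\omega)$, with $\xi\in\{0,1\}^{3\ell}$, $v\in\{0,1\}^\ell$, $\omega\in\{0,1\}^{\ell^2}$ and output length $3\ell^2$, with two properties. All but a $2^{-\ell}$ fraction of strings $\xi$ are binding, meaning that $\xi$ and $\mathrm{Com}(\xi,v;\omega)$ determine $v$. For uniform $\xi,v,\omega$, the triples $(v,\xi,\mathrm{Com}(\xi,v;\omega))$ and $(v,\xi,\mathrm{Com}(\xi,0^\ell;\omega))$ are polynomial-time indistinguishable.*

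### 4.2 The Class $C_k$

We follow the scheme of [16], in which every positive example carries a hidden copy of the key to the concept.

Let $\ell=\lfloor n^{1/3}\rfloor$, and let $G$ produce at least $n^{k+2}$ bits. Consider any $D\le\log n$ for which the construction of Section 3 is defined, with $r=8D^2$ and $N=\lfloor n/(2rk)\rfloor^k$. That is, we require $B\ge4$ and $\sum_{h\le H}n_h\le N$. Each fixed $D$ qualifies once $n$ is large.

From $n^{k+2}$ uniform bits one can sample $\sigma$ in polynomial time, with exponentially small statistical error. Let $\sigma(v)$ be the result of running this sampler on $G(v)$.

The class $C_k$ has a concept for each such $D$, each binding $\xi$, and all $v$ and $\omega$. The *tag* of the concept is the string $(D,\xi,\mathrm{Com}(\xi,v;\omega))$, padded to length $\lceil n/2\rceil$. Its value at $x$ is

- $-1$, if the first $\lceil n/2\rceil$ bits of $x$ differ from the tag,
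- the value of the $k$-decision list $c_{\sigma(v)}$ on the remaining bits, otherwise.

### 4.3 Proof of Theorem 9

Each concept is a $k$-decision list. It begins with one literal for each bit of the tag, with output $-1$, and continues with $c_{\sigma(v)}$.

Since $\xi$ is binding, the tag determines the concept. So distinct concepts have disjoint sets of positive points, and the VC dimension is 1. An unbounded learner identifies the target from any positive example, and predicts $-1$ if it has seen none. If positive points have mass $p$, it sees none in $m$ examples with probability $(1-p)^m$, and its error is then $p$. Hence $O(1/\epsilon)$ examples suffice for PAC learning. With one example the expected error is $p(1-p)\le1/4$.

Now fix $a$, let $D=36(a+1)$, and fix a polynomial-time predictor which uses at most $\alpha_kn^k/a^{2k+4}$ examples. Consider three experiments. In each, the predictor's points consist of a fixed tag followed by an encoded draw from $\mathcal D_\sigma$, and are labelled by $c_\sigma$.

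1. The strings $\xi,v,\omega$ are uniform, the tag commits to $v$, and $\sigma=\sigma(v)$.
2. As in the first experiment, but the tag commits to $0^\ell$.
3. As in the second experiment, but $\sigma$ is uniform.

Each experiment, including the check of the prediction, can be simulated in polynomial time with negligible error. By Theorem 10, the three success probabilities differ negligibly. (Polynomially many $n$ share one value of $\ell$. A distinguisher can find an $n$ with a noticeable difference by sampling the experiments.)

In the third experiment the tag is independent of $\sigma$, so the advantage is $o(n^{-a})$ by Proposition 7. The same therefore holds in the first experiment. There the target belongs to $C_k$ except with probability $2^{-\ell}$. Thus, for large $n$, some concept in $C_k$ and some distribution give advantage less than $n^{-a}$.

The upper bound $O(n^k)$ follows from Rivest's algorithm. ∎

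## 5 The Limit of the Gap

In Theorems 4 and 9 the constant multiplying $n^k$ tends to zero as $a$ grows. In this section we show that this is unavoidable, for every class of decision lists.

**Theorem 11** *Let $\Phi$ be a given set of $K$ features which includes the constant 1, and let $2\le m\le K$. There is a predictor which uses $m$ examples and has advantage at least*
$$K^{-O\left(\sqrt{K/m}\right)}$$
*on the class of all decision lists over $\Phi$. It evaluates the features on its input points and otherwise runs in time $\mathrm{poly}(K)$.*

We may assume that the target list $(\phi_1,b_1),(\phi_2,b_2),\ldots$ has distinct features and ends with the constant feature. A point *exits* the list at the first feature it satisfies.

Our aim is to select part of the sample so that a new point has a noticeable chance of satisfying two conditions. It should exit no later than any selected point, and it should satisfy few features that the selected points do not. On such points a polynomial of low degree computes the label.

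### 5.1 The Core of a Sample

The selection is made by peeling. Peeling arguments for decision lists are standard when the distribution is known; compare [9]. Here we have only a sample, and the result must be stable under removing one point. The weights and random thresholds below are chosen for that purpose.

Let $z=K/m$ and $w(j)=1/(j(j+1))$. Given points $x^1,x^2,\ldots$ and a set $S$ of indices, let $\deg_S(\phi)$ count the $u\in S$ such that $x^u$ satisfies $\phi$. For $u\in S$ put
$$\mathrm{load}_S(u)=\sum_{\phi:\ \phi(x^u)=1}w(\deg_S(\phi)).$$

Give each index $u$ a threshold $\tau_u=z\,(1+E_u/(2\ln m))$, where the $E_u$ are independent exponential variables of mean 1. For all $b$ and all $\Delta\ge0$,
$$\Pr[\tau_u\ge b+\Delta]\ge m^{-2\Delta/z}\Pr[\tau_u\ge b].\tag{5}$$

Call $S$ *closed* if $\mathrm{load}_S(u)\le\tau_u$ for all $u\in S$. Loads can only decrease as $S$ grows, so a union of closed sets is closed. The *core* is the largest closed set. It is found by repeatedly deleting any index whose load exceeds its threshold.

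**Lemma 12** *Let $x^1,\dots,x^m$ be independent draws from $\mathcal D$. Let $S$ be the core of the first $m-1$ points, and let $Z$ be the set of features satisfied by no point of $S$. With probability at least $m^{-9}/2$, both of the following hold:*

1. *$x^m$ satisfies at most $4z$ features of $Z$;*
2. *$x^m$ exits the target list no later than every point of $S$.*

**Proof:** Let $S^*$ be the core of all $m$ points. While it is computed, each feature contributes at most $\sum_{j\ge1}w(j)=1$ in total to the loads that indices have when they are deleted. Each deleted index has load greater than $z=K/m$. Hence $S^*$ is nonempty.

Call $u$ a *leader* of a set $T$ if $u\in T$, $\mathrm{load}_T(u)\le2z$, and $x^u$ exits no later than every point of $T$. With probability at least $1-1/m\ge1/2$, all thresholds are at most $2z$, and then $S^*$ has a leader. By symmetry,
$$\Pr[m\text{ is a leader of }S^*]\ge\frac1{2m}.\tag{6}$$

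Fix the points, and fix a set $T$ of which $m$ is a leader. Write $T^-=T\setminus\{m\}$. Let $\mathcal E$ be the event that no nonempty $Y\subseteq[m]\setminus T$ has $\mathrm{load}_{T\cup Y}(u)\le\tau_u$ for all $u\in Y$. This event depends only on the thresholds outside $T$. By monotonicity of loads:

- $S^*=T$ if and only if $T$ is closed and $\mathcal E$ holds;
- if $T^-$ is closed and $\mathcal E$ holds, then $S=T^-$.

For $j\ge2$ we have $(j-1)(w(j-1)-w(j))=2w(j)$. Summing over the features satisfied by $x^m$ gives
$$\sum_{u\in T^-}\big(\mathrm{load}_{T^-}(u)-\mathrm{load}_T(u)\big)\le2\,\mathrm{load}_T(m)\le4z.$$
By (5) and the independence of the thresholds,
$$\Pr[S=T^-]\ge m^{-8}\Pr[S^*=T].$$

If $S=T^-$, then the second conclusion holds because $m$ is a leader of $T$. The first holds because each feature of $Z$ satisfied by $x^m$ contributes $w(1)=1/2$ to $\mathrm{load}_T(m)$. Sum over $T$, average over the points, and apply (6). ∎

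### 5.2 Proof of Theorem 11

Let $R=\lfloor4z\rfloor$ and $d=\lceil\sqrt{2R}\,\rceil$. The predictor computes $S$ and $Z$ from its first $m-1$ points. Let $\mathcal X$ be the set of points which satisfy at most $R$ features of $Z$. The predictor draws features $\psi_1,\dots,\psi_{2d}$ uniformly and independently from $\Phi$, sets
$$g(x)=\mathbf 1[x\in\mathcal X]\,\psi_1(x)\cdots\psi_{2d}(x),$$
and uses its last example as in Lemma 2.

To analyze it, fix $S$ and $Z$. Let $\eta$ be the probability that a new point satisfies both conclusions of Lemma 12, so that $\mathbf E\eta\ge m^{-9}/2$. We use a Chebyshev construction of the kind used for decision lists in [10, 14]. With $T_d$ denoting the Chebyshev polynomial of degree $d$, let
$$Q(y)=\left(\frac{1-T_d(1-2y/R)}{2d^2y/R}\right)^2.$$
Since $T_d(1)=1$ and $T_d'(1)=d^2$, this is a polynomial of degree $2d-2$ with $Q(0)=1$. For $1\le y\le R$ we have
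$$0\le Q(y)\le\Big(\frac R{d^2y}\Big)^2\le\frac1{4y^2},$$
so $\sum_{y=1}^RQ(y)<1/2$.

Let $j$ be the first position in the target list with $\phi_j\notin Z$, or the last position if there is none. Define
$$p(x)=\sum_{t\le j}b_t\,\phi_t(x)\,Q\big(\phi_1(x)+\cdots+\phi_{t-1}(x)\big).$$
Let $x\in\mathcal X$. If $x$ exits after position $j$, then $p(x)=0$. Otherwise the first satisfied feature contributes $c(x)$. The other satisfied features evaluate $Q$ at distinct integers between 1 and $R$, because $\phi_1,\dots,\phi_{j-1}\in Z$. So in this case $c(x)p(x)\ge1/2$.

Every point satisfying both conclusions of Lemma 12 lies in $\mathcal X$ and exits by position $j$. Therefore
$$\mathbf E_{x\sim\mathcal D}\big[c(x)\,p(x)\,\mathbf 1[x\in\mathcal X]\big]\ge\eta/2.\tag{7}$$

On $\{0,\dots,R\}$, Newton's formula gives $Q(y)=\sum_{i\le\min(R,2d-2)}\gamma_i\binom yi$. Here $|\gamma_i|\le2^i$, because $|Q|\le1$ on that set. If $y$ is a sum of features, then $\binom yi$ is the sum of the products of $i$ of them. So on $\mathcal X$, the function $p$ is a combination of products of at most $2d$ features, with coefficients of total absolute value at most $(2K)^{2d}$.

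By (7), one of these products, multiplied by $\mathbf 1[x\in\mathcal X]$, has correlation at least $\eta/(2(2K)^{2d})$ in absolute value. The predictor draws that product with probability at least $K^{-2d}$. By Lemma 2, its advantage is at least
$$\frac{\mathbf E[\eta^2]}{8K^{2d}(2K)^{4d}}\ge\frac{m^{-18}}{32K^{2d}(2K)^{4d}}=K^{-O(\sqrt{K/m})}.$$
Sampling the thresholds and the other random choices to $\mathrm{poly}(K)$ bits of precision changes the advantage by less than half of this bound. ∎

**Corollary 13** *For every $k\ge1$ there is a constant $\alpha_k'$ such that, for every class $C$ of $k$-decision lists, every $a\ge1$ and all sufficiently large $n$,*
$$\mathcal{WCSC}(C;n,n^{-a})\le\alpha_k'\,n^k/a^2.$$

**Proof:** Here $K=\Theta(n^k)$. If $a$ exceeds a suitable constant $a_0$ depending on $k$, apply Theorem 11 with $m=\lceil K(a_0/a)^2\rceil$. Otherwise use Rivest's algorithm. ∎

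## 6 Conclusion

Assuming one-way functions, a class of $k$-decision lists can be learnable from a constant number of examples, while $o(n^k)$ examples guarantee a polynomial-time learner only a negligible advantage. No class of $k$-decision lists keeps this property for $\beta n^k$ examples, however small the constant $\beta>0$.

The exact dependence on the advantage remains open. For 1-decision lists and advantage $n^{-a}$, our bounds on the number of examples are $\Omega(n/a^6)$ and $O(n/a^2)$. The proof of Proposition 7 needs the sample to break into small components, and reaching $n/a^2$ would seem to require an argument which survives a giant component.

Our lower bounds hold even for learners with inverse-polynomial confidence, but Theorem 11 guarantees only an expected advantage. We do not know whether, for every $\beta>0$, a sample of size $\beta n^k$ suffices to output a hypothesis which has inverse-polynomial advantage with probability $9/10$.

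Finally, the output bits of our lists alternate polynomially many times, while Observation 3 shows that a bounded number of alternations is not enough. It would be interesting to know the least number for which Theorem 9 holds.

## A Proof of Claim 6

**Part 1.** The bound is trivial for $j\le1$. Suppose a profile drawn from $\nu_t$ or $\nu_t'$ has spread at least $j\ge2$. Then $t\ge j$, and none of the sets used at steps $t-j+1,\dots,t-1$ equals $[r]$. These $j-1$ sets are independent draws from $W$, so the probability is at most $(3/4)^{j-1}$.

**Part 2.** From the definition of $\mu$,
$$\Pr_\mu[\max_is_i=t]\le2\theta^t/B\qquad\text{for all }t\ge0.\tag{8}$$
Together with Part 1 and the term $\nu_0$ in $\mu$, this gives $1/(2B)\le\pi(0)=O(1/B)$.

For $h\ge1$, the probability that $s_i=h$ under $\nu_t'$ depends only on $t-h$. Hence $\pi(h)=\theta^{h-1}\pi(1)$, and summing over $h$ gives $\pi(1)=(1-\pi(0))/B\ge1/(2B)$. In particular $\pi(h)\ge\theta^h/(2B)$ for all $h\ge0$.

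If $s_i=h$ and the maximum is $t$, then the spread is at least $t-h$. So by (8) and Part 1,
$$\Pr_\mu[s_i=h\text{ and the spread is at least }J]\le\frac{2\theta^h}B\sum_{j\ge0}(3/4)^{\max(j,J)-1}=\frac{2\theta^h}B(J+4)(3/4)^{J-1}.$$
Dividing by $\pi(h)$ leaves at most $4(J+4)(3/4)^{J-1}=N^{-\omega(1)}$.

**Part 3.** By (8), the maximum exceeds $H$ with probability at most $2\theta^H\le2e^{-J}$. Also
$$\sum_{h\le H}n_h\le N/2+(H+1)(N^{4/5}+1)=N/2+O(N^{9/10}J)\le N.$$

**Part 4.** The sizes $n_h$ are chosen so that the frequency of an item says almost nothing about its exact height, in the spirit of quiet planting [11]. Let $\Gamma(p)=p/(Np/2+N^{4/5})$. Then
$$\rho(h)\le\Gamma(\pi(h))\le2/N\qquad\text{and}\qquad\Gamma(\pi(h))-\rho(h)=O(N^{-9/5}).$$
We have $\theta\,\Gamma(p)\le\Gamma(\theta p)\le\Gamma(p)$. So for $h\ge1$,
$$|\Gamma(\pi(h+1))-\Gamma(\pi(h))|\le\frac2{BN}=O(N^{-11/10}).$$
Finally, $\pi(0)$ and $\pi(1)$ are both at least $1/(2B)$. Hence $\Gamma(\pi(0))$ and $\Gamma(\pi(1))$ both lie between $(2/N)(1-4BN^{-1/5})$ and $2/N$, and they too differ by $O(N^{-11/10})$. ∎
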